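# MOMENT INEQUALITIES WITH ABSOLUTE CONSTANTS FOR SYMMETRIC STATISTICS OF ORDER THREE

Claude

*Autonomous unpublished manuscript*

Ibragimov and Sharakhmetov [1] found the order of the moments of the symmetric statistic

$$T_n=\sum_{1\le i_1<\dots<i_m\le n}h(X_{i_1},\dots,X_{i_m})$$

of independent identically distributed (i.i.d.) observations. For a degenerate kernel and $p\ge2$, the moment $E|T_n|^p$ lies between two multiples of

$$\max_{0\le k\le m}n^{k+p(m-k)/2}\,E\big(E(h^2\mid X_1,\dots,X_k)\big)^{p/2},\tag{1}$$

and there is a companion formula for nonnegative kernels. The multiples depend on $p$, so (1) does not determine the growth of the moments, which is what governs the tails.

For $m=1$, Latała [2] found $\|T_n\|_p$ up to absolute constants. For higher orders, Giné, Latała and Zinn [3] and Adamczak [4] gave upper bounds with explicit dependence on $p$, which cannot be reversed for general kernels. The two-sided bounds of Klass and Nowicki [5] for $m=2$ have constants depending on $p$. Two-sided estimates uniform in $p$ are known for multilinear forms in Gaussian variables [6] and in symmetric variables with log-concave tails or regularly growing moments [7], [8]. I know of no published analogue of Latała's theorem for general kernels of order three.

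This paper gives one. We express $\|T_n\|_p$, up to absolute constants, as a supremum over test functions of at most two variables, of a quantity involving only ordinary sums of i.i.d. terms. For bounded kernels and three independent samples we also obtain two-sided entropy formulas for exponential moments and large deviations. The moment inequalities hold for every $m\ge2$, but for $m\ge4$ they only reduce the problem to statistics of order $m-2$ and do not solve it.

Let the observations have law $\mu$ on a measurable space $\mathfrak X$, and let $n\ge m\ge2$. As in [1], $F(p)$ is the class of symmetric kernels in $L^p(\mu^m)$, and $G(p)$ consists of those with mean zero in each variable.

Write the argument of $h$ as $(x,y,z)$, with $x\in\mathfrak X^{m-2}$. Let $X_i^{(r)},Y_j,Z_k$ be independent with law $\mu$, and put

$$\Sigma f=\sum_{i_1,\dots,i_{m-2}\le n}f\big(X^{(1)}_{i_1},\dots,X^{(m-2)}_{i_{m-2}}\big),\qquad \hat T_n=\sum_{j,k\le n}\Sigma h(\cdot,Y_j,Z_k).$$

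For $m=2$ the operator $\Sigma$ is the identity. Given test functions $s(x)$, $a(x,y)$, $b(x,z)$ in $L^p$, set

$$S=\Sigma s,\quad A=\Sigma a(\cdot,Y_1),\quad B=\Sigma b(\cdot,Z_1),\quad U=\Sigma h(\cdot,Y_1,Z_1),$$

$$\Phi=S+A+B+U,\qquad M=|S|+|A|+|B|+|U|.$$

For $m=3$ and given $(Y_1,Z_1)$, the vector $(S,A,B,U)$ is a sum of $n$ i.i.d. vectors. Its characteristic function is thus the $n$-th power of a single integral.

We use the functions

$$\psi(t)=|t|^{p-1}\operatorname{sign}t,\qquad \rho(t)=\min(pt^2,|t|).$$

Expressions with the factor $M^p$ are zero when $M=0$. The letter $C$ stands for positive constants, which are absolute unless a dependence is shown. The sign $\asymp$ means equality up to absolute factors, and $\asymp_m$ allows the factors to depend on $m$ alone.

**Theorem 1.** If $p\ge6$ and $h\in F(p)$ is nonnegative, then

$$\|T_n\|_p\asymp_m\Big(\sup_{s,a,b\ge0}E\,\Phi^{p-2}\Big[n^2U\Phi-\tfrac18(\Phi+nA)(\Phi+nB)\Big]\Big)^{1/p}.\tag{2}$$

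**Theorem 2.** There is an absolute constant $\gamma>0$ such that, for $p\ge6$ and $h\in G(p)$,

$$\|T_n\|_p\asymp_m\Big(\sup_{s,a,b}E\Big[n^2U\psi(\Phi)-\gamma M^p\big(1+n\rho(A/M)\big)\big(1+n\rho(B/M)\big)\Big]\Big)^{1/p}.\tag{3}$$

For the next theorem let $m=3$. The letter $\nu$ ranges over probability measures on $\mathfrak X^3$ whose densities with respect to $\mu^3$ are bounded away from zero and infinity. Their marginals are denoted by $\nu_x$ and $\nu_{yz}$, and $D$ is relative entropy. Taking the infimum over bounded measurable $a(x,y)$ and $b(x,z)$, put

$$K(\nu)=\inf_{a,b}\Big\{nD(\nu\|\mu^3)-(n-1)D(\nu_{yz}\|\mu^2)-n\!\int\!(a+b)\,d\nu+\log\!\int\!\Big(\int e^{a+b}d\mu(x)\Big)^{n}d\mu^2(y,z)\Big\},$$

$$J(\nu)=nD(\nu\|\mu^3)+n^2D(\nu\|\nu_x\otimes\nu_{yz})+n^2K(\nu).$$

**Theorem 3.** Let $h$ be a bounded measurable function on $\mathfrak X^3$ with $\int h\,d\mu^3=0$. For $0<\theta\le1$,

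$$\sup_\nu\Big\{n^3\!\int\! h\,d\nu-2J(\nu)\Big\}\le\log Ee^{\hat T_n}\le\sup_\nu\Big\{(1+\theta)n^3\!\int\! h\,d\nu-\frac\theta6J(\nu)\Big\}.\tag{4}$$

If also $|h|\le1$, $t,\delta\in(0,1)$ and $\mathcal I(t)=\inf\{J(\nu):\int h\,d\nu\ge t\}$, then

$$P\big(\hat T_n\ge(t+\delta)n^3\big)\le e^{-\delta^2\mathcal I(t)/48},\qquad P\big(\hat T_n\ge(t-\delta)n^3\big)\ge e^{-(4\mathcal I(t)+2)/\delta}.\tag{5}$$

**Remark 1.** Theorem 2 settles the case of an arbitrary kernel in $F(p)$ of order three. Let $T_n=\sum_{k=0}^3T^{(k)}$ be the Hoeffding decomposition. Resample each observation with probability $1-\theta$ and average. This contraction of $L^p$ sends $T_n$ to $\sum\theta^kT^{(k)}$, so interpolation in $\theta$ gives $\|T_n\|_p\asymp\sum_k\|T^{(k)}\|_p$. The term $k=1$ is covered by [2], and the terms $k=2,3$ by (3). For $2\le p\le6$, the inequalities of [1], [3] already suffice.

Like the norms in [6], the expressions (2) and (3) are variational. If $m=3$ and $\mathfrak X$ has $N$ points, the suprema run over $N+2N^2$ numbers, whatever $n$ and $p$ are.

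**Remark 2.** The classical large deviation principle for a fixed kernel has speed $n$ [9]. The bounds (5) are uniform in $h$ and also cover faster speeds. Let $\mu$ be uniform on $\mathbb F_2^d$, and consider

$$h_1=(-1)^{x_1+y_1+z_1},\qquad h_2=(-1)^{\langle x,y\rangle+\langle y,z\rangle+\langle x,z\rangle},\qquad h_3=(-1)^{\sum_lx_ly_lz_l}.$$

The expression (1) is the same for all three. As $d\to\infty$ with $n$ fixed, the $3n^2$ bilinear forms in the sample become independent fair bits, and so do the $n^3$ trilinear forms. Indeed, a nontrivial linear combination of them is a sum of $d$ i.i.d. nonconstant bits. Bounded differences and the event that all signs are positive now show that $-\log P(\hat T_n\ge n^3/2)\asymp n^k$ for the kernel $h_k$, once $d$ is large.

The proofs use two borrowed ideas. The upper bounds freeze all but a few observations, as in the cavity method [10]. The lower bound in (4) uses conditionally independent copies, as in entropy proofs of Sidorenko-type inequalities [11]. We need four lemmas, of which the last is the main one.

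**Lemma 1** [2, Theorems 1, 2 and Corollaries 1, 2]. Let $p\ge2$, and let $\xi_1,\dots,\xi_N$ be independent and either all nonnegative or all symmetric. Then

$$\Big\|\sum\xi_i\Big\|_p\asymp\inf\Big\{t>0:\prod_iE|1+\xi_i/t|^p\le e^p\Big\}.\tag{6}$$

If they are also identically distributed, then

$$\Big\|\sum\xi_i\Big\|_p\asymp\sup\Big\{\frac pq\Big(\frac Np\Big)^{1/q}\|\xi_1\|_q:\ \max(q_0,p/N)\le q\le p\Big\},\tag{7}$$

where $q_0=1$ in the nonnegative case and $q_0=2$ in the symmetric case.

**Lemma 2.** If $h\in F(p)$ is nonnegative, or $h\in G(p)$, then $\|T_n\|_p\asymp_m\|\hat T_n\|_p$.

*Proof.* This is standard decoupling [12]. In both cases, passing to a subsample does not increase the norm. For disjoint sets $I_1,\dots,I_m\subset\{1,\dots,n\}$, call the sum of $h(X_{i_1},\dots,X_{i_m})$ over $I_1\times\dots\times I_m$ a block. It is distributed as the part of $\hat T_n$ over a box with the same sides.

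Averaging over a uniformly random assignment of the indices to $m$ sets gives $m!\,m^{-m}T_n$. This proves one inequality. Conversely, inclusion–exclusion writes a block as a signed sum of $2^m$ statistics on subsamples, and $\hat T_n$ splits into at most $(2m)^m$ boxes with sides at most $n/m$. ∎

In Lemmas 3 and 4, the letters $\varepsilon,\varepsilon_j,\varepsilon'_j$ denote independent symmetric signs. In the nonnegative case all of them are replaced by $1$.

**Lemma 3.** Let $p\ge2$, and let $u\in L^p$ be defined on a product of two probability spaces. For independent samples $(Y_j)$ and $(Z_l)$ from these spaces, put

$$\tau=\Big\|\sum_{j\le k,\ l\le k'}\varepsilon_j\varepsilon'_lu(Y_j,Z_l)\Big\|_p .$$

If $\tau>0$, then

$$\|1+\varepsilon u/(C\tau)\|_p\le1+2/(kk').\tag{8}$$

In the case with signs, for $|f|,|g|\le1$,

$$kk'\,|E\,u(Y_1,Z_1)f(Y_1)g(Z_1)|\le C\tau\big(1+\sqrt{k/p}\,\|f\|_2\big)\big(1+\sqrt{k'/p}\,\|g\|_2\big).\tag{9}$$

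*Proof.* Suppose that the $\xi_i$ are conditionally i.i.d., and conditionally symmetric or nonnegative. Apply (7) conditionally, then Jensen's inequality, then (7) again. This shows that replacing the $\xi_i$ by independent copies increases the norm of their sum by at most an absolute factor.

Make this replacement for the rows of the double sum, and then for the columns of the resulting array. We obtain $kk'$ independent copies of $\varepsilon u$ whose sum has norm at most $C\tau$. Now (6) gives (8).

Next use (7) with $q=\max(2,p/k)$. For every function $v$,

$$k\,|E\,v(Y_1)f(Y_1)|\le C\big(1+\sqrt{k/p}\,\|f\|_2\big)\Big\|\sum_{j\le k}\varepsilon_jv(Y_j)\Big\|_p .$$

Applying this in each variable in turn gives (9). ∎

**Lemma 4.** Let $p\ge6$ and $\gamma>0$. Let $u\in L^p(\mu^2)$ be nonnegative or have mean zero in each variable. For $s\in\mathbb R$ and $a(y),b(z)\in L^p(\mu)$, put

$$M=|s|+|a|+|b|+|u|,\qquad \sigma=\tfrac1n+\rho,\qquad\Gamma=M^p\sigma(a/M)\sigma(b/M).$$

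Then

$$\int u\,\psi(s+a+b+u)\,d\mu^2\le\gamma\int\Gamma\,d\mu^2+\frac{C(\gamma)^p}{n^2}\,E\Big|\sum_{j,l\le n}u(Y_j,Z_l)\Big|^p .\tag{10}$$

*Proof.* By continuity we may assume $s\ne0$. Fix $0<\eta\le1/8$. We cut $\mathfrak X^2$ into rectangles on which $(|s|+|a|+|b|)^p$ is almost constant. On each rectangle we apply Lemma 3 to as many observations as can fall there with probability about $e^{-p}$.

*The cells.* Let $L_r=[-2^r|s|,2^r|s|)$. For $r\ge0$, the squares of scale $r$ are the half-open squares of the grid of mesh $\delta=2^r|s|/\lceil p\rceil$ that lie in $L_{r+1}^2\setminus L_r^2$, or in $L_1^2$ when $r=0$. Together they partition the plane.

A square $I\times I'$ defines the cell $H\times H'=\{a\in I\}\times\{b\in I'\}$. Cells of measure zero are discarded. Let $i\delta$ and $i'\delta$ be the distances of $I$ and $I'$ from zero, and put $R=|s|+(i+i'+2)\delta$. On the cell,

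$$p\delta\le2^r|s|\le|s|+|a|+|b|\le R\le5\cdot2^r|s|\le6p\delta,\qquad(R+|u|)^p\le e^2M^p.\tag{11}$$

Set $\chi=a/\delta$ if $i=0$, and $\chi=1$ otherwise. Define $\chi'$ from $b$ and $i'$ in the same way. By (11),

$$\max(i,\chi^2)\le36\,p\,\rho(a/R)\quad\text{on }H.\tag{12}$$

Put

$$t(H\times H')=\Big\|\sum_{j,l\le n}\varepsilon_j\varepsilon'_l(u1_{H\times H'})(Y_j,Z_l)\Big\|_p,\qquad t_0=t(\mathfrak X^2).$$

Symmetrization gives $t_0\le4\|\sum u(Y_j,Z_l)\|_p$.

Splitting one side of a rectangle into disjoint parts does not increase the sum of the numbers $t^p$. In the nonnegative case this is clear. In the other case, the parts may be multiplied by independent signs without changing the law, and $E|\sum\varepsilon_jx_j|^p\ge\sum|x_j|^p$.

The squares of scale at most $r$ arise from $L_{r+1}^2$ by successive splittings of one side. The same inequality for signs applies to the individual rows and columns. Hence

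$$\sum_{\rm cells}t(H\times H')^p\le t_0^p,\qquad n^2\int|u|^pd\mu^2\le t_0^p.\tag{13}$$

*The number of observations in a cell.* Let $k$ be the largest integer in $[1,n]$ such that $ke^{-p/k}\le n\mu(H)$. If there is none, take $k=1$. Put $w=\mu(H)/k$, and define $k',w'$ from $H'$. By maximality,

$$w\le\frac2n,\qquad\text{and}\qquad w\le\frac2n\,e^{-p/(2k)}\ \text{ if }k<n.\tag{14}$$

Let $P_H$ be the probability that at least $k$ of $Y_1,\dots,Y_n$ lie in $H$. A binomial variable with integer mean $k$ is at least $k$ with probability at least $1/2$. Thinning it with retention probability $e^{-p/k}$ shows that $P_H\ge e^{-p}/2$ when $ke^{-p/k}\le n\mu(H)$. In the remaining case $k=1$ and $P_H\ge n\mu(H)/2$. So always $w\le4e^pP_H/n$.

Let $\tau$ be the norm in Lemma 3 for the normalized measures on $H,H'$ and the sample sizes $k,k'$. Condition on which observations lie in these sets and discard the surplus ones. This gives $t(H\times H')^p\ge P_HP_{H'}\tau^p$. By (13),

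$$\sum_{\rm cells}ww'\tau^p\le C^pn^{-2}t_0^p.\tag{15}$$

*The estimate on one cell.* In the mean-zero case, the left side of (10) equals

$$\int u\,\Delta\,d\mu^2+\int u\big[\psi(s+a+b+u)-\psi(s+a+b)\big]d\mu^2,$$

where

$$\Delta=\psi(s+a+b)-\psi(s+a)-\psi(s+b)+\psi(s).$$

Call these two terms the linear part and the remainder. In the nonnegative case the whole integral is treated as the remainder. Cells with $\tau=0$ contribute nothing.

Let $\bar E$ denote the average over the cell and over $\varepsilon$. For every $R'\ge R$, the remainder on the cell is at most

$$2\mu(H)\mu(H')\,\bar E\big[\varepsilon u\,\psi(R'+\varepsilon u)\big].$$

This is clear in the nonnegative case. In the other case the integrand is at most $|u|(\psi(R'+|u|)-\psi(R'))$, and $\psi(R')\ge\psi(R'-|u|)$.

Take $R'=\max(R,C\tau/\eta)$, with the constant from (8). The function $\phi(\lambda)=(\bar E|1+\lambda\varepsilon u|^p)^{1/p}$ is convex, and $\phi(\lambda)\ge\phi(0)=1$ for $\lambda\ge0$. At $\lambda=1/R'$, convexity and (8) give

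$$\phi(\lambda)\le1+\frac{2\eta}{kk'},\qquad\lambda\phi'(\lambda)\le\frac{4\eta}{kk'}.$$

Moreover $\bar E[\varepsilon u\,\psi(R'+\varepsilon u)]=R'^p\phi(\lambda)^{p-1}\lambda\phi'(\lambda)$. Considering the two possible values of $R'$, we bound the remainder on the cell by

$$8\eta\,ww'V+C(\eta)^pww'\tau^p,\qquad V=\min\big\{\bar E(R+|u|)^p,\ R^pe^{p/(4kk')}\big\}\ge R^p.\tag{16}$$

For the linear part, regard $\Delta_0=\Delta/(\chi\chi')$ as a function on $I\times I'$. If $i=0$, write the difference in $a$ as $a$ times an average of $\psi'$. Do the same in $b$ if $i'=0$. On $[-R,R]$ we have $|\psi^{(l)}|\le p^lR^{p-1-l}\le R^{p-1}\delta^{-l}$ for $l\le4$. Therefore

$$|\partial_a^\alpha\partial_b^\beta\Delta_0|\le4R^{p-1}\delta^{-\alpha-\beta},\qquad\alpha,\beta\in\{0,1\}.$$

Integrating these derivatives from a corner of the square represents $\Delta_0$ as a signed mixture, of total mass at most $16R^{p-1}$, of products of an indicator in $a$ and an indicator in $b$.

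Put $v=p^{-1}\int_H\chi^2d\mu$ and $v'=p^{-1}\int_{H'}\chi'^2d\mu$. By (9), the linear part on the cell is at most

$$Cww'R^{p-1}\tau\kappa,\qquad \kappa=\big(1+\sqrt{v/w}\big)\big(1+\sqrt{v'/w'}\big).$$

Young's inequality and $\kappa^{p/(p-1)}\le\kappa^2$ bound this by

$$4\eta\,(w+v)(w'+v')R^p+C(\eta)^pww'\tau^p.\tag{17}$$

*Summation.* By (13) and (15)–(17), the lemma follows on taking $\eta$ small, once we prove

$$\sum_{\rm cells}\big[ww'V+(w+v)(w'+v')R^p\big]\le C\int\Gamma\,d\mu^2+C^p\int|u|^pd\mu^2.\tag{18}$$

Call the factor $w$ rare if $1/k>1/n+12i/p$, and define rarity of $w'$ likewise. By (12), $v\le C\int_H\sigma(a/R)\,d\mu$. If $w$ is not rare, (12) also gives $1/k\le C\sigma(a/R)$ everywhere on $H$. Multiply out the left side of (18) and distinguish three kinds of terms.

A term with no rare factor is at most

$$C\int_{H\times H'}(R+|u|)^p\sigma(a/R)\sigma(b/R)\,d\mu^2.$$

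Where $|u|\le R$ we have $M\le2R$, so by (11) the integrand is at most $C\Gamma$. Elsewhere it is at most $4\cdot2^p|u|^p$. These terms satisfy (18).

If $w$ is rare, then $k<n$, $i<p/12$ and $p/(4k)>3i$. By (14) and the definition of $V$,

$$wR^p\le wV\le\frac2n\,e^{-3i}R^p.\tag{19}$$

On $H'$ we have $|s|+|b|\ge R(1-(i+2)/p)\ge R/2$, and hence $R^p\le e^{2(i+2)}(|s|+|b|)^p$. A term whose only rare factor is $w$ is therefore at most

$$\frac Cn\,e^{-i}\int_{H'}(|s|+|b|)^p\,\sigma\Big(\frac b{|s|+|b|}\Big)d\mu .$$

Since $R/2\le|s|+|b|\le R$, a given $z$ occurs here for at most four scales, by (11). At each scale it occurs in at most two cells for each $i$. The function $x\mapsto x^p\sigma(b/x)$ is increasing, so these terms sum to at most $C\int\Gamma\,d\mu^2$. The case in which only $w'$ is rare is symmetric.

Finally, suppose both factors are rare. Then $|s|\ge R(1-(i+i'+2)/p)\ge R/2$, so $r\le1$ and $R^p\le e^{2(i+i'+2)}|s|^p$. By (14) and (19), the term is at most $Cn^{-2}e^{-i-i'}|s|^p$. These terms also sum to at most $C\int\Gamma\,d\mu^2$. This proves (18). ∎

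<u>Proof of Theorem 1.</u> By Lemma 2 we may work with $\hat T_n$. Condition on all the $X_i^{(r)}$ and apply Lemma 4 to $u(y,z)=\Sigma h(\cdot,y,z)$ with $\gamma=1/8$. Here $M=\Phi$ and $\rho(t)\le|t|$. After integration, we find that the supremum in (2) is at most $C^pE\hat T_n^p$.

For the converse, let $W=(Y_j,Z_k)_{j,k\ge2}$ and choose

$$s(x)=\sum_{j,k\ge2}h(x,Y_j,Z_k),\quad a(x,y)=\sum_{k\ge2}h(x,y,Z_k),\quad b(x,z)=\sum_{j\ge2}h(x,Y_j,z).$$

For almost every $W$ these are admissible test functions, and $\Phi=\hat T_n$. Let $R_j$ and $R'_k$ be the row and column sums of the array $u(Y_j,Z_k)$. Then $A\le R_1$ and $B\le R'_1$. The law of the array is invariant under separate permutations of rows and columns. Hence

$$n^2E\,\Phi^{p-1}U=E\hat T_n^p,\qquad E\,\Phi^{p-2}(\Phi+nR_1)(\Phi+nR'_1)=4E\hat T_n^p.$$

So the average over $W$ of the functional in (2) is at least $\frac12E\hat T_n^p$. The supremum is at least as large. ∎

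<u>Proof of Theorem 2.</u> As above, Lemma 4 bounds the supremum in (3) by $C(\gamma)^pE|\hat T_n|^p$ for every $\gamma>0$.

For the converse, let $\xi_j,\xi'_k,\xi_{jk}$ be independent signs, each equal to $1$ with probability $2/3$. Put

$$T^*=\sum_{j,k\le n}\xi_j\xi'_k\xi_{jk}\,u(Y_j,Z_k),\qquad u(y,z)=\Sigma h(\cdot,y,z),$$

and let $R_j,R'_k$ be the row and column sums of this array. Jensen's inequality gives $\|\hat T_n\|_p\le27\|T^*\|_p$.

Let $W$ consist of all the signs and of $(Y_j,Z_k)_{j,k\ge2}$. Split $\xi_1\xi'_1\xi_{11}T^*$ into the terms with $j,k\ge2$, the rest of the first row, the rest of the first column, and the corner term. This gives test functions, depending only on $W$, for which $\Phi=\xi_1\xi'_1\xi_{11}T^*$. By exchangeability,

$$n^2E\,U\psi(\Phi)=E|T^*|^p.\tag{20}$$

The moduli of $S,A,B,U$ do not depend on $\xi_1,\xi'_1,\xi_{11}$. Given everything else, these three signs align all four terms with probability at least $1/27$. On that event $|T^*|=M$, $|R_1|\ge|A|$ and $|R'_1|\ge|B|$. Using exchangeability again, we obtain

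$$E\,M^p\big(1+n\rho(A/M)\big)\big(1+n\rho(B/M)\big)\le27\,E|T^*|^p\Big(1+\sum_j\rho(R_j/T^*)\Big)\Big(1+\sum_k\rho(R'_k/T^*)\Big),\tag{21}$$

where the right integrand is zero when $T^*=0$.

Let $\zeta=C(E_\varepsilon|\sum\varepsilon_jR_j|^p)^{1/p}$, with symmetric signs $\varepsilon_j$ and $C$ large. Define $\zeta'$ from the columns. The rows are conditionally independent and centred, and so are the columns. By symmetrization, $\|\zeta\|_p$ and $\|\zeta'\|_p$ are at most $C\|T^*\|_p$.

For $|x|\le1$ we have $E|1+\varepsilon x|^p\ge\max\{1+\binom p2x^2,\ 2^{p|x|-1}\}$, and thus $p\rho(x)\le C\log E|1+\varepsilon x|^p$. Since $|R_j|\le\zeta$, (6) gives $\sum_j\rho(R_j/\zeta)\le C$. As $\rho(\lambda x)\le(1+\lambda^2)\rho(x)$,

$$1+\sum_j\rho(R_j/T^*)\le C\big(1+\zeta^2/|T^*|^2\big).$$

The columns satisfy the same bound with $\zeta'$. By Hölder's inequality, the right side of (21) is at most $C_0E|T^*|^p$, with $C_0$ absolute.

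Take $\gamma=1/(2C_0)$. By (20), the average over $W$ of the functional in (3) is at least $\frac12E|T^*|^p$. Lemma 2 completes the proof. ∎

<u>Proof of Theorem 3.</u> Let $\nu^{(n)}$ be the law of $(\mathbf x,y,z)$, where $(y,z)$ has law $\nu_{yz}$ and $x_1,\dots,x_n$ are conditionally independent with law $\nu(\cdot\mid y,z)$. Let $\lambda_{a,b}$ be the probability measure with density proportional to $\exp\sum_i(a(x_i,y)+b(x_i,z))$. A direct computation gives

$$K(\nu)=\inf_{a,b}D\big(\nu^{(n)}\|\lambda_{a,b}\big).$$

Under $\lambda_{a,b}$, the variables $y$ and $z$ are independent given $\mathbf x$. Writing $I$ for mutual information, we thus have $I(y;z\mid\mathbf x)\le K(\nu)$ under $\nu^{(n)}$.

For the lower bound, start from $\nu^{(n)}$. Replace $y$ by $n$ copies $\mathbf y$ that are conditionally independent given $(\mathbf x,z)$. Then replace $z$ by $n$ copies that are conditionally independent given $(\mathbf x,\mathbf y)$. Under the resulting law $Q$, every triple $(x_i,y_j,z_k)$ has law $\nu$.

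Let $D(\cdot)$ and $D(\cdot\mid\cdot)$ denote unconditional and conditional entropies relative to powers of $\mu$. The chain rule and conditional independence give

$$\begin{aligned}
D(Q\|\mu^{3n})&=D(\mathbf x,\mathbf y)+nD(z\mid\mathbf x,\mathbf y),\\
D(\mathbf x,\mathbf y)&\le D(\mathbf x,z)+nD(y\mid\mathbf x,z)\le nD(\nu\|\mu^3)+nD(y\mid\mathbf x,z),\\
D(z\mid\mathbf x,\mathbf y)&\le D(z\mid\mathbf x)+nI(y;z\mid\mathbf x),\\
D(y,z\mid\mathbf x)&\le D(\nu\|\mu^3)+nD(\nu\|\nu_x\otimes\nu_{yz}).
\end{aligned}$$

Together these yield

$$D(Q\|\mu^{3n})\le2J(\nu),\qquad E_Q\hat T_n=n^3\!\int\! h\,d\nu.\tag{22}$$

The Gibbs variational principle gives the left inequality in (4).

For the upper bound and $\mathcal G\subset\{1,\dots,n\}^2$, put

$$T_{\mathcal G}=\sum_{(j,k)\in\mathcal G}\Sigma h(\cdot,Y_j,Z_k),\qquad\Lambda_{\mathcal G}=\log Ee^{T_{\mathcal G}},\qquad dQ_{\mathcal G}=e^{T_{\mathcal G}-\Lambda_{\mathcal G}}d\mu^{3n}.$$

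Choose $\mathcal G$ to maximize $\Lambda_{\mathcal G}$. For $(j,k)\in\mathcal G$, let $r_{jk}$ be the $Q_{\mathcal G}$-mean of $T_{\{(j,k)\}}$, and set $r_{jk}=0$ otherwise. For every $\mathcal H\subset\mathcal G$, maximality gives

$$D(Q_{\mathcal G}\|Q_{\mathcal G\setminus\mathcal H})=\sum_{\mathcal H}r_{jk}+\Lambda_{\mathcal G\setminus\mathcal H}-\Lambda_{\mathcal G}\le\sum_{\mathcal H}r_{jk}.\tag{23}$$

In particular $r_{jk}\ge0$, and $r:=\sum r_{jk}\ge\Lambda_{\mathcal G}\ge\log Ee^{\hat T_n}$.

Fix $(j,k)\in\mathcal G$, and let $W$ consist of all the $Y$'s and $Z$'s other than $Y_j,Z_k$. The density of $Q_{\mathcal G}$ factors over the first sample. So the conditional law given $W$ has the form $\nu^{(n)}$, with $\nu=\nu_{j,k,W}$, and the $W$-mean of $n\int h\,d\nu$ is $r_{jk}$.

Apply (23) with $\mathcal H$ equal, in turn, to $\{(j,k)\}$, to the part of $\mathcal G$ in row $j$ or column $k$, and to $\mathcal G$. Given $W$, the measure $Q_{\mathcal G\setminus\mathcal H}$ then has the form $\lambda_{a,b}$, $\pi^n\otimes\mu^2$ and $\mu^{n+2}$, respectively. By the chain rule, the $W$-means of

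$$D(\nu^{(n)}\|\lambda_{a,b}),\qquad D(\nu_{yz}\|\mu^2)+nD(\nu\|\nu_x\otimes\nu_{yz}),\qquad nD(\nu_x\|\mu)$$

are at most $r_{jk}$, $\sum_l(r_{jl}+r_{lk})$ and $r$. The quantity $J(\nu)$ is at most the combination of these three expressions with coefficients $n^2$, $2n$ and $1$.

For $(j,k)\notin\mathcal G$ take $\nu=\mu^3$, for which $J(\nu)=0$. Now average over $W$ and over all $n^2$ pairs. The mean of $n^3\int h\,d\nu$ is $r$, and the mean of the bound on $J(\nu)$ is at most $r+4r+r$. The right side of (4) is therefore at least $r$, which proves (4).

To prove the first bound in (5), let $L\le\mathcal I(t)$ be finite and nonnegative. Apply (4) to $\beta h$, with $\theta=\delta/2$ and $\beta n^3=\theta L/12$. Measures with $\int h\,d\nu\ge t$ give a nonpositive value in the supremum. The others give at most $(t+\delta/2)\beta n^3$. Markov's inequality yields the bound $e^{-\delta^2L/48}$.

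For the second bound, take $\nu$ with $\int h\,d\nu\ge t$ and the measure $Q$ from (22). Since $\hat T_n\le n^3$, the event $\mathcal E=\{\hat T_n\ge(t-\delta)n^3\}$ has $Q(\mathcal E)\ge\delta/2$. Monotonicity of relative entropy gives

$$Q(\mathcal E)\log\frac1{P(\mathcal E)}\le2J(\nu)+\log2 .$$

It remains to take the infimum over $\nu$. ∎

## REFERENCES

1. R. Ibragimov, Sh. Sharakhmetov. Moment inequalities for symmetric statistics (in Russian). arXiv, May 2000.
2. R. Latała. Estimation of moments of sums of independent real random variables. *Ann. Probab.* 25 (1997), 1502–1513.
3. E. Giné, R. Latała, J. Zinn. Exponential and moment inequalities for U-statistics. *High Dimensional Probability II*, Birkhäuser, 2000, 13–38.
4. R. Adamczak. Moment inequalities for U-statistics. *Ann. Probab.* 34 (2006), 2288–2314.
5. M. J. Klass, K. Nowicki. Order of magnitude bounds for expectations of $\Delta_2$-functions of nonnegative random bilinear forms and generalized U-statistics. *Ann. Probab.* 25 (1997), 1471–1501.
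6. R. Latała. Estimates of moments and tails of Gaussian chaoses. *Ann. Probab.* 34 (2006), 2315–2331.
7. R. Adamczak, R. Latała. Tail and moment estimates for chaoses generated by symmetric random variables with logarithmically concave tails. *Ann. Inst. H. Poincaré Probab. Statist.* 48 (2012), 1103–1136.
8. R. Meller. Moment estimates for chaoses with regular moment growth. arXiv:2610.05829.
9. P. Eichelsbacher, M. Löwe. A large deviation principle for $m$-variate von Mises-statistics and U-statistics. *J. Theoret. Probab.* 8 (1995), 807–824.
10. M. Mézard, G. Parisi, M. A. Virasoro. *Spin Glass Theory and Beyond*. World Scientific, 1987.
11. B. Szegedy. An information theoretic approach to Sidorenko's conjecture. arXiv:1406.6738.
12. V. H. de la Peña, E. Giné. *Decoupling: From Dependence to Independence*. Springer, 1999.

# MOMENT INEQUALITIES WITH ABSOLUTE CONSTANTS FOR SYMMETRIC STATISTICS OF ORDER THREE

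For $p\ge6$, the $L^p$ norm of a third-order symmetric statistic of i.i.d. observations, with any kernel in $L^p$, is determined up to absolute constants by variational formulas involving only sums of conditionally i.i.d. terms. For orders $m\ge4$, the same inequalities give only a reduction to order $m-2$. For three-sample statistics with bounded centred kernels, two-sided entropy bounds are proved for exponential moments and for large deviations at every speed.
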